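# A greedy proof of the log-squared approximation for Convex Quadratic Set Covering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escoffier and Hammer proved that Quadratic Set Covering on $n$ elements, with nonnegative weights and a convex objective, has a randomized $O(\log^2 n)$-approximation. Their proof uses convex quadratic programming and randomized rounding. We prove the theorem in a few lines, using only the greedy algorithm and the Cauchy–Schwarz inequality. The algorithm is deterministic. Under the same assumptions, its ratio is at most $(1+o(1))\ln^2 n$, which is asymptotically optimal unless $P=NP$, and $O(\log^2 k)$ when every set has at most $k\ge 2$ elements. We also give short proofs of the inapproximability results without convexity.

## 1 Introduction

In Set Covering, one must cover a set of $n$ elements as cheaply as possible, using some of $m$ given subsets. In Quadratic Set Covering, one pays a weight for each chosen set and a further nonnegative weight for each chosen pair of sets. Escoffier and Hammer [4], motivated by Logical Analysis of Data, began the study of its approximability. They showed that even exponential ratios are out of reach in general, unless $P=NP$. Their main algorithmic theorem [4, Proposition 11] says that convexity changes this: a randomized polynomial algorithm then finds, with probability at least $1/2$, a cover within $O(\log^2 n)$ of the optimum.

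Their proof modifies the continuous relaxation by a linear term and solves it through the polynomial solvability of convex quadratic programming [9]. It then performs logarithmically many rounds of randomized rounding, and estimates separately the probability of covering and the probability of a small cost. We know of no simpler proof in the literature.

The proof given here needs none of these steps and uses no result on Set Covering. We run the greedy algorithm on marginal costs. If its output has value $G$, Cauchy–Schwarz shows that, at every step, the marginal costs of the sets of an optimal cover sum to at most $3\sqrt{G\cdot opt}$. Hence $G\le 3H_n\sqrt{G\cdot opt}$, where $H_n$ is the harmonic number, and the theorem follows.

Both ingredients are classical. The greedy rule and its harmonic analysis come from Johnson [5], Lovász [10] and Chvátal [2]. Awerbuch et al. [1] bounded a greedy quadratic cost in terms of itself by Cauchy–Schwarz, in load balancing. Greedy rules with marginal costs have also been analyzed for maximization problems, by Klimm et al. [8] under a convex quadratic constraint and by Srivastava and Teng [11] under a supermodular constraint of bounded curvature. For covering with convex costs, Kesselheim et al. [7] also use marginal costs and avoid relaxations. Their algorithm is online and randomized, and its ratio for quadratic growth is $O((\log m\log n\log\log n)^2)$.

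Section 2 fixes the notation. Section 3 derives the hardness of the general case directly from 3-Sat. Section 4 treats the convex case. The main proof is that of Proposition 4, which needs only the notation of section 2. Propositions 5 and 6 sharpen the analysis of the same algorithm, and the latter answers a question of [4] on convex instances with sets of bounded size. The last section discusses 0-1 weights.

## 2 Preliminaries

### 2.1 Approximation ratios and Set Covering

**Definition 1** *A $\rho$-approximation for a minimization problem is a deterministic polynomial algorithm that always returns a feasible solution of value at most $\rho\cdot opt$, where $opt$ is the optimal value. A problem that has one is $\rho$-approximable.*

Let $H_0=0$ and $H_r=1+\frac12+\dots+\frac1r\le 1+\ln r$ for $r\geq 1$. The following is known for linear costs:

- Weighted Set Covering with sets of size at most $k$ is $H_k$-approximable [2].
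- For every $\varepsilon\in(0,1)$, it is NP-hard to approximate unweighted Set Covering on $n$ elements within $(1-\varepsilon)\ln n$ (Dinur and Steurer [3]).

Only the second result is invoked below, and only for the lower bound of section 4.1.

### 2.2 The quadratic problem

An instance of Quadratic Set Covering consists of:

- a set $\mathcal C$ of $n\ge1$ elements;
- subsets $S_1,\dots,S_m$ with union $\mathcal C$ (repetitions are allowed, as in [4]);
- rational weights $w_i>0$ for all $i$, and $w_{ij}\ge0$ for all $i<j$.

We identify a choice of sets with its indicator vector in $\{0,1\}^m$. The goal is a cover minimizing
$$F(x)=\sum_i w_ix_i^2+\sum_{i<j}w_{ij}x_ix_j .$$
We have $F(x)=\langle x,x\rangle$ for the symmetric bilinear form
$$\langle x,y\rangle=\sum_i w_ix_iy_i+\frac12\sum_{i<j}w_{ij}(x_iy_j+x_jy_i).$$
The instance is *convex* if $F(v)\ge0$ for all $v\in\mathbb R^m$. The form is then positive semidefinite, so it satisfies the Cauchy–Schwarz inequality $\langle x,y\rangle\le\sqrt{F(x)F(y)}$.

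With $e_j$ the $j$th unit vector, the *marginal cost* of $S_j$ at $x$ is
$$\Delta_j(x)=F(x+e_j)-F(x)=w_j+2\langle x,e_j\rangle .$$
We use this formula even when $x_j=1$. On nonnegative vectors, $\Delta_j$ is positive, and both $F$ and $\Delta_j$ are nondecreasing in each coordinate.

## 3 Hardness in the general case

The next statement combines Propositions 3 and 4 of [4], which were obtained from the hardness of 3-colorability. Karp's idea of selecting compatible occurrences of literals [6] makes the passage through coloring unnecessary.

**Proposition 2** *Let $q$ be a polynomial. Unless $P=NP$, Quadratic Set Covering is neither $2^{q(n)}$-approximable nor $2^{q(m)}$-approximable, even when all sets are singletons and every element lies in at most three sets.*

By increasing $q$, we may assume that its coefficients are nonnegative integers. Take a formula with $n$ clauses, each of one to three literals. Deciding its satisfiability is NP-complete [6]. The elements are the clauses. Each occurrence of a literal in a clause $c$ gives a set $\{c\}$ of weight 1, so $m\le3n$. A pair of sets has weight $M=n2^{q(3n)}$ if their literals are opposite, and 0 otherwise.

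If the formula is satisfiable, one true literal per clause gives a cover of value $n$. If not, every cover contains two opposite literals and has value greater than $M$. An algorithm with either ratio therefore returns a value at most $M$ exactly when the formula is satisfiable. ∎

## 4 The convex case

### 4.1 Lower bound

We first record the ratio to aim for. The reduction is that of [4, Proposition 5], combined with the later result [3].

**Proposition 3** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate Convex Quadratic Set Covering within $(1-\varepsilon)\ln^2n$.*

Give a Set Covering instance the weights $w_i=1$ and $w_{ij}=2$. Then $F(x)=(\sum_ix_i)^2$ is convex. A cover within $(1-\varepsilon)\ln^2n$ of the optimum for $F$ has cardinality within $\sqrt{1-\varepsilon}\,\ln n$ of the minimum, and finding one is NP-hard by [3]. ∎

### 4.2 Upper bounds

Consider the following algorithm, called Greedy. Start with $x=0$. While the set $U$ of uncovered elements is nonempty:

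- among the sets meeting $U$, choose a set $S_j$ of least *price* $\Delta_j(x)/|S_j\cap U|$;
- replace $x$ by $x+e_j$.

A chosen set no longer meets $U$, so no set is chosen twice. There are at most $n$ steps, and each price is a sum of input weights divided by an integer at most $n$. Thus Greedy returns a cover in polynomial time.

**Proposition 4 (main theorem)** *On convex instances, Greedy is a $9H_n^2$-approximation. In particular, Convex Quadratic Set Covering is $O(\log^2n)$-approximable.*

Let $y$ be an optimal cover. For any $x\in\{0,1\}^m$, the nonnegativity of the $w_{ij}$ and Cauchy–Schwarz give
$$\sum_jy_j\Delta_j(x)=\sum_jw_jy_j+2\langle x,y\rangle\le opt+2\sqrt{F(x)\,opt}.\tag{1}$$

Consider a step of price $p$ that moves from $x$ to $x'$ and reduces $|U|$ from $u$ to $u'$. Before the step, $p\,|S_j\cap U|\le\Delta_j(x)$ for every $j$. Since $y$ covers $U$, summing over the sets of $y$ gives $pu\le\sum_jy_j\Delta_j(x)$. The step costs $p(u-u')$, and $(u-u')/u\le H_u-H_{u'}$. Therefore
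$$F(x')-F(x)\le(H_u-H_{u'})\left(opt+2\sqrt{F(x)\,opt}\right).\tag{2}$$

Let $G$ be the value of the output. Both $opt$ and $F(x)$ are at most $G$, so the last factor is at most $3\sqrt{G\cdot opt}$. Summing (2) over all steps yields $G\le3H_n\sqrt{G\cdot opt}$, that is, $G\le9H_n^2\,opt$. ∎

This proves Proposition 11 of [4], with certainty in place of probability $1/2$. The two remaining propositions of this section go beyond that statement. First, keeping $F(x)$ in (2) gives the leading constant that matches Proposition 3.

**Proposition 5** *On convex instances, Greedy has ratio at most $(H_n+\sqrt{H_n})^2=(1+o(1))\ln^2n$.*

Scale the weights so that $opt=1$, which does not affect the choices of Greedy. We show by induction that $\sqrt{F(x)}\le T+\sqrt T$ throughout the run, where $T=H_n-H_{|U|}$. Initially both sides are 0.

Suppose that a step increases $T$ by $t$. Put $b=T+\sqrt T$ and $\delta=\sqrt{T+t}-\sqrt T$, so that $t=2\delta\sqrt T+\delta^2\le2b\delta+\delta^2$. By (2) and the induction hypothesis,
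$$F(x')\le b^2+2bt+t\le b^2+2b(t+\delta)+\delta^2\le(b+t+\delta)^2 .$$
Since $b+t+\delta=T+t+\sqrt{T+t}$, the claim is preserved. At the end, $T=H_n$. ∎

Second, section 5 of [4] asks whether convex instances with sets of bounded size admit a constant ratio. Combining (1) with Chvátal's charging argument [2] shows that they do.

**Proposition 6** *On convex instances whose sets have at most $k$ elements, Greedy is a $9H_k^2$-approximation.*

Let $g$ be the output and $G=F(g)$. Charge each element the price of the step that first covers it. The charges sum to $G$.

Fix $j$ and list the elements of $S_j$ in the order in which they are covered, breaking ties arbitrarily. Just before the $r$th element from the end is covered, $|S_j\cap U|\ge r$. With $x\le g$ the vector at that time, its charge is at most $\Delta_j(x)/r\le\Delta_j(g)/r$. The total charge in $S_j$ is thus at most $H_k\Delta_j(g)$. Summing over an optimal cover $y$ and applying (1) at $g$, we get
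$$G\le H_k\sum_jy_j\Delta_j(g)\le3H_k\sqrt{G\cdot opt},$$
and so $G\le 9H_k^2\,opt$. ∎

## 5 Discussion

Convexity entered the analysis of Greedy only through inequality (1). Escoffier and Hammer also obtain the ratio $f^2$ for convex instances in which each element lies in at most $f$ sets [4, Proposition 9]. They round a relaxed optimum $s^*$ at the threshold $1/f$, which gives a cover $x\le fs^*$ and hence $F(x)\le f^2F(s^*)\le f^2\,opt$. We do not simplify this separate result, and it would be interesting to reach exactly $f^2$ without a relaxation.

Another question of [4] concerns instances, not necessarily convex, with $w_i=1$ and $w_{ij}\in\{0,1\}$. For these, the report gives an $O(n)$-approximation and a lower bound of order $\ln^2n$. Repeating clauses in the reduction of section 3 shows that the exponent in the upper bound is optimal.

**Proposition 7** *Let $\varepsilon\in(0,1)$. Unless $P=NP$, Quadratic Set Covering with all $w_i=1$ and all $w_{ij}\in\{0,1\}$ is not $n^{1-\varepsilon}$-approximable.*

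Take a 3-Sat formula with $N$ clauses and put $t=(3N)^{\lceil2/\varepsilon\rceil}$. Replace each clause by $3t$ copies and apply the construction of section 3 with $M=1$. The instance has polynomial size and $n=3tN$ elements. If the formula is satisfiable, then $opt\le n$.

Suppose that it is not, and consider any cover. For each original clause, fix a literal selected in at least $t$ of its copies. Two of these $N$ literals are opposite, and they account for at least $t^2$ pairs of weight 1. Counting also the linear weights, and using $n^\varepsilon\ge9N^2$, the value of the cover exceeds
$$t^2=\frac{n^2}{9N^2}\ge n^{2-\varepsilon}.$$
An $n^{1-\varepsilon}$-approximation would distinguish the two cases. ∎

## References

[1] Awerbuch B., Azar Y., Grove E. F., Kao M.-Y., Krishnan P. and Vitter J. S.: Load balancing in the $L_p$ norm. Proceedings of FOCS'95 (1995):383–391.

[2] Chvátal V.: A greedy heuristic for the set-covering problem. Math. Oper. Res. **4** (1979):233–235.

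[3] Dinur I. and Steurer D.: Analytical approach to parallel repetition. Proceedings of STOC'14 (2014):624–633.

[4] Escoffier B. and Hammer P. L.: Approximation of the Quadratic Set Covering Problem. DIMACS Technical Report 2005-09 (2005). Statement numbers, open questions and comparisons refer to this report. The journal version, Discrete Optimization **4** (2007):378–386, was not consulted.

[5] Johnson D. S.: Approximation algorithms for combinatorial problems. J. Comput. System Sci. **9** (1974):256–278.

[6] Karp R. M.: Reducibility among combinatorial problems. In Complexity of Computer Computations, Plenum Press (1972):85–103.

[7] Kesselheim T., Molinaro M., Patton K. and Singla S.: Integral online algorithms for set cover and load balancing with convex objectives. arXiv:2508.18383 (2025).

[8] Klimm M., Pfetsch M. E., Raber R. and Skutella M.: Packing under convex quadratic constraints. arXiv:1912.00468 (2019).

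[9] Kozlov M. K., Tarasov S. P. and Khachiyan L. G.: Polynomial solvability of convex quadratic programming. Soviet Math. Dokl. **20** (1979):1108–1111.

[10] Lovász L.: On the ratio of optimal integral and fractional covers. Discrete Mathematics **13** (1975):383–390.

[11] Srivastava A. and Teng S.: Submodular maximization under supermodular constraint: greedy guarantees. arXiv:2602.16240 (2026).
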